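# Dynamic Self-Adaptation in Arbitrary Dimension: Convergence and a Critical Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dynamic self-adaptation is a normalized steepest descent that multiplies or divides its step length by a factor $\zeta>1$, whichever gives the lower cost. It accepts the result even if the cost goes up. Salomon and van Hemmen proved convergence for a parabola in one dimension and treated higher dimensions heuristically. In this paper we analyze the unmodified algorithm in every dimension. On each positive-definite quadratic form it converges exponentially, for every $\zeta>1$ and all initial data. The time constant is proportional to the condition number $\kappa$, and this order is exact. The same rate holds locally at any nondegenerate minimum of a twice continuously differentiable function. For general smooth, strongly convex functions there is a threshold: convergence is global and exponential if $\kappa<\zeta^2$, whereas periodic orbits exist in the plane for $\kappa=\zeta^2+O(\zeta)$.

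Keywords: Steepest descent, Self-adaptation, Normalized gradient, Lyapunov function, Periodic orbit.

## 1 Introduction

Training a network by steepest descent requires a learning rate, and a good value depends on curvatures that are rarely known. Salomon and van Hemmen (1996) let the cost function decide. Their algorithm, *dynamic self-adaptation*, tries one step longer and one step shorter than the previous one and keeps the better of the two. Their main result (Theorems 2, 3 and 5 of that paper) is exponential convergence on $f(x)=\frac12\lambda x^2$, $x\in\mathbb R$. For quadratic forms in more variables they describe the oscillations of a typical orbit and predict a convergence time proportional to the condition number, but this part of their argument is not a proof.

The obstacle is that the better trial point may be worse than the current one. In one dimension such an overshoot stays on the same line. In more dimensions, a step length acquired in a flat direction can be spent in a steep one. Before turning to this difficulty, we review how related work deals with it.

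Malitsky and Mishchenko (2020) compute the learning rate from differences of gradients and prove convergence on convex functions although the cost need not decrease. Their Lyapunov function contains both the distance to the minimum and the length of the previous step. We use the same two ingredients for a different rule.

Hansen (2008) uses a two-point comparison to control the step size of an evolution strategy. Rigorous rates on quadratic forms are known for the $(1+1)$ evolution strategy (Morinaga et al. 2021), which never accepts a worse point.

Lessard et al. (2016) found that the heavy-ball method, tuned for quadratic forms, can cycle on a smooth, strongly convex function. Goujaud et al. (2023) search for such examples systematically, by looking for a cycle together with function values and gradients that a convex function can interpolate. Our counterexamples follow this strategy.

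The two works closest to our subject both modify the algorithm. Rüger (1995) gives a stability criterion for parameter adaptation and proves convergence for a class of rules designed to meet it. AutoGD (Surjanovic et al. 2025) compares three learning rates, imposes an Armijo test, and stays put if all three fail. It attains the optimal rate of steepest descent, up to a constant, on smooth, strongly convex functions. Its authors also show that their unnormalized iteration can diverge on $x^{2p}$ when these safeguards are removed. Their convergence proofs rest on monotonicity of the cost, so they do not apply to the rule studied here.

We know of no earlier convergence proof for the original rule on a general quadratic form in two or more variables. We give one, extend it beyond quadratic forms, and determine to leading order where convergence breaks down. Momentum and the unnormalized variant are not treated.

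## 2 The self-adaptation rule

Let $f:\mathbb R^n\to\mathbb R$ be differentiable, and fix $\zeta>1$, $x_0\in\mathbb R^n$ and $\eta_0>0$. With $g_t=\nabla f(x_t)$ and $e_t=g_t/|g_t|$, the algorithm is

$$
x_{t+1}=x_t-\eta_{t+1}e_t,\qquad
\eta_{t+1}=\begin{cases}\zeta\eta_t&\text{if } f(x_t-\zeta\eta_te_t)\le f(x_t-\eta_te_t/\zeta),\\ \eta_t/\zeta&\text{otherwise.}\end{cases}\tag{1}
$$

We call step $t$ *long* in the first case and *short* in the second. The algorithm stops if $g_t=0$, and all estimates are understood to hold for as long as it runs.

Only gradient directions and comparisons enter (1). The orbit is therefore unchanged if $f$ is replaced by $\phi\circ f$, where $\phi$ is strictly increasing with $\phi'>0$ above the minimal value of $f$. Thus our results also cover nonconvex and singular functions such as $(x^TAx)^{1/4}$. This is the $n$-dimensional form of the square-root test that Salomon and van Hemmen ran numerically.

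## 3 Convergence proofs and rate estimates

This section states the results and explains the ideas. The formal theorems and complete proofs are in the Appendix.

We write $f\in\mathcal F_{\mu,L}$ if $f$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient. The minimum is placed at $0$, with $f(0)=0$. The following symbols are used throughout:

- $\kappa=L/\mu$ is the condition number, and $f_t=f(x_t)$.
- $u_t=\frac12(\zeta+\zeta^{-1})\eta_t$ is the mean of the two trial lengths. It is the radius of the "reversal interval" of Salomon and van Hemmen.
- $p_t=\langle e_t,x_t\rangle$ is the component of $x_t$ along the gradient.

The main result is that, in every dimension and for every $\zeta>1$, (i) the algorithm converges on all positive-definite quadratic forms with a worst-case time constant of exact order $\kappa$, and (ii) it converges on all of $\mathcal F_{\mu,L}$ if $\kappa<\zeta^2$, a bound that is asymptotically sharp.

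### 3.1 Quadratic case

**A Lyapunov function**

Neither $f_t$ nor $|x_t|$ nor $\eta_t$ is monotone. On a quadratic form, however,

$$
V_t=|x_t|^2+\frac{\eta_t^2}{\zeta^2-1}\tag{2}
$$

never increases. A long step that takes the learning rate from $\eta$ to $\zeta\eta$ lowers $|x|^2$ by at least $\eta^2$. A short step that takes it back raises $|x|^2$ by less than $\eta^2$.

**B Convergence rate**

Put

$$
c=\min\Big\{\frac{\zeta^2-1}{2\zeta},\frac{\zeta}{\zeta+1}\Big\},\qquad
B=1+\frac{\zeta^2}{c^2(\zeta^2-1)},\qquad C_\zeta=(\zeta^2+1)B,
$$

$$
\tau_0=\tfrac12\log_\zeta\big(1+(\zeta^2-1)|x_0|^2/\eta_0^2\big).
$$

Theorem 2 gives, for all $t\ge0$,

$$
|x_t|^2\le V_t\le V_0\exp\Big(-\frac{t-\tau_0-2}{C_\zeta\,\kappa}\Big).\tag{3}
$$

The dimension does not appear, and a poor choice of $\eta_0$ costs only logarithmically many steps. The two terms defining $c$ agree when $\zeta^3=\zeta^2+\zeta+1$. This is the value $\zeta_c\approx1.839$ singled out by the one-dimensional theory, and there $C_\zeta<20$. Theorem 3 shows that the order $\kappa$ in (3) cannot be lowered for any $\zeta$.

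### 3.2 Nondegenerate minima

Since (1) is discontinuous, replacing $f$ by its Taylor polynomial near a minimum needs justification. A slightly perturbed version of (2) provides it. Theorem 4 shows that a bound of the form (3) holds for every $C^2$ function with a positive-definite Hessian at the minimum, provided $|x_0|$ and $\eta_0$ are small.

### 3.3 Strongly convex case

**A Convergence for $\kappa<\zeta^2$**

For general $f\in\mathcal F_{\mu,L}$ we use a different monotonicity. Suppose the learning rate drops below some level and later regains it. If $\kappa<\zeta^2$, the cost is then lower than it was before the drop (Lemma 6). It follows that each level can be regained only for a bounded time. This yields global exponential convergence (Theorem 7).

**B Cycles**

Let $\kappa_c(\zeta)$ be the supremum of those $\kappa$ for which (1) converges to the minimum for all $f\in\mathcal F_{\mu,\kappa\mu}$, in all dimensions and from all initial data. Theorems 7 and 8 give an absolute constant $C$ such that

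$$
\zeta^2\le\kappa_c(\zeta)\le\zeta^2+C\zeta\qquad\text{for all }\zeta>1.\tag{4}
$$

So no fixed $\zeta$ works for all smooth, strongly convex functions, whereas any $\zeta>\sqrt\kappa$ works for a given one. Moreover, for every $\zeta$, including $\zeta_c$, failure can occur on an open set of initial data.

## 4 Performance

Table 1 compares proved guarantees. Its counts refer to a fixed $\zeta$ and omit the start phase.

*Table 1. Steps needed to reduce the error bound by a constant factor.*

| Procedure | Cost function | Steps |
|---|---|---|
| Steepest descent, tuned using $\mu$ and $L$ | $\mathcal F_{\mu,L}$ | $O(\kappa)$ |
| AutoGD, which may reject steps | $\mathcal F_{\mu,L}$ | $O(\kappa)$ |
| Rule (1), Salomon and van Hemmen | parabola, $n=1$ | $O(1)$ |
| Rule (1), Theorems 2 and 3 | quadratic, any $n$ | $\Theta(\kappa)$ in the worst case |
| Rule (1), Theorem 4 | $C^2$, near a nondegenerate minimum | $O(\kappa)$ |
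| Rule (1), Theorem 7 | $\mathcal F_{\mu,L}$, $\kappa<\zeta^2$ | bounded in terms of $\zeta$ |
| Rule (1), Theorem 8 | $\mathcal F_{\mu,L}$, $\kappa\ge\zeta^2+C\zeta$ | may be infinite |

On quadratic forms the bare rule thus matches optimally tuned steepest descent up to a constant factor. A safeguard becomes necessary once the function is both non-quadratic and sufficiently ill-conditioned.

## 5 Conclusion

Dynamic self-adaptation, without any modification, has the following properties in every dimension:

- It converges on all positive-definite quadratic forms, with a worst-case time constant of exact order $\kappa$.
- It converges locally, with a time constant $O(\kappa)$, at every nondegenerate minimum.
- It converges globally on strongly convex functions up to a critical condition number $\zeta^2+O(\zeta)$, and can cycle beyond it.

Several questions remain. We have not determined $\kappa_c(\zeta)$ exactly for a given $\zeta$. Our constants are not optimized: for a parabola the original estimates are sharper, and the time bound in Theorem 7 is crude. A convergence theory for the simultaneous adaptation of momentum is also still missing.

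## Appendix

We use the standard inequalities for $f\in\mathcal F_{\mu,L}$ with minimum $f(0)=0$ (Nesterov 2004, Section 2.1):

$$
\tfrac\mu2|y-x|^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\tfrac L2|y-x|^2,\tag{5}
$$

$$
|\nabla f(x)|^2\ge2\mu f(x),\qquad\langle\nabla f(x),x\rangle\ge\mu|x|^2,\tag{6}
$$

$$
|\nabla f(y)-\nabla f(x)|^2\le L\langle\nabla f(y)-\nabla f(x),y-x\rangle.\tag{7}
$$

Put $\varphi_t(r)=f(x_t-re_t)$. Step $t$ is long precisely when the mean of $\varphi_t'$ over $[\eta_t/\zeta,\zeta\eta_t]$ is nonpositive. The midpoint of this interval is $u_t$.

**Lemma 1** Let $f\in\mathcal F_{\mu,L}$.

(a) If step $t$ is short, then $|g_t|<Lu_t$ and

$$
V_t-V_{t+1}=2\eta_{t+1}p_t\ge\frac{4|x_t|^2}{\kappa(\zeta^2+1)}.
$$

(b) If step $t$ is long, then $V_t-V_{t+1}=2\eta_{t+1}(p_t-u_t)$.

(c) If $f(x)=\frac12x^TAx$, then step $t$ is long if and only if $r_t:=|g_t|/\langle e_t,Ae_t\rangle\ge u_t$. Moreover, $r_t\le p_t$.

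**Proof.** The identities in (a) and (b) follow by inserting $\eta_{t+1}=\zeta^{\mp1}\eta_t$ and

$$
|x_{t+1}|^2=|x_t|^2-2\eta_{t+1}p_t+\eta_{t+1}^2\tag{8}
$$

into (2). Since $\varphi_t'(r)\le-|g_t|+Lr$, a short step requires $|g_t|<Lu_t$. Then (6) gives $p_t\ge\mu|x_t|^2/|g_t|\ge|x_t|^2/(\kappa u_t)$. As $\eta_{t+1}/u_t=2/(\zeta^2+1)$, part (a) follows.

In (c), $\varphi_t'$ is affine and increasing and vanishes at $r_t$, which gives the criterion. By the Cauchy–Schwarz inequality, $p_t=|g_t|\langle e_t,A^{-1}e_t\rangle\ge r_t$. □

**Theorem 2** Let $f(x)=\frac12x^TAx$, where $A$ is positive definite with condition number $\kappa$. Then $V_t$ is nonincreasing and (3) holds, for all $n$, $\zeta>1$, $x_0$ and $\eta_0>0$.

**Proof.** Monotonicity is contained in Lemma 1. Call a short step $t$ *regular* if $|x_t|\ge c\eta_{t+1}$. In that case $V_t\le B|x_t|^2$, so Lemma 1(a) gives

$$
V_{t+1}\le\Big(1-\frac4{C_\zeta\kappa}\Big)V_t.\tag{9}
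$$

An irregular short step $t$ is always followed by a regular short step. Indeed, by (8) and $c\le(\zeta-\zeta^{-1})/2$,

$$
p_{t+1}^2\le|x_{t+1}|^2<(1+c^2)\eta_{t+1}^2\le u_{t+1}^2,
$$

so step $t+1$ is short by Lemma 1(c). By $c\le\zeta/(\zeta+1)$,

$$
|x_{t+1}|>(1-c)\eta_{t+1}\ge c\eta_{t+1}/\zeta=c\eta_{t+2},
$$

so it is regular.

Let $D$ of the first $t$ steps be short. Then $\eta_t=\eta_0\zeta^{t-2D}$. Since $\eta_t^2\le(\zeta^2-1)V_0$, we get $t-2D\le\tau_0$. The number of regular steps is therefore at least $(D-1)/2\ge(t-\tau_0-2)/4$. Applying (9) to each of them gives (3). □

For the lower bound we make the algorithm follow the classical zigzag of exact line search (Akaike 1959).

**Theorem 3** For every $\zeta>1$ there are $h,b>0$ with the following property. For all large $\kappa$, the form with $A=\operatorname{diag}(1,\kappa)$ has an orbit with $\eta_0=h/\kappa$, $V_0\le2$ and $|x_t|\ge\frac12$ for all $t\le b\kappa$.

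Here $\tau_0=O(\log\kappa)$, so the time constant in (3) cannot be replaced by $o(\kappa)$.

**Proof.** Write $x=(\xi,y/\kappa)$, so that the gradient is $(\xi,y)$. For $\xi>0$, a step of length $h/\kappa$ lowers $\xi$ by at most $h/\kappa$ and sends $y$ to $y-hy/\sqrt{\xi^2+y^2}$. Also $\kappa r_t=\kappa(\xi^2+y^2)^{3/2}/(\xi^2+\kappa y^2)$. As $\xi\to1$ and $\kappa\to\infty$, these two expressions converge, uniformly on compact sets of $y\ne0$, to

$$
G_h(y)=y-\frac{hy}{\sqrt{1+y^2}},\qquad S(y)=\frac{(1+y^2)^{3/2}}{y^2}.
$$

For $0<\beta<\pi/2$ define $\alpha\in(0,\beta)$ by $\sin\beta=\zeta\sin\alpha$, and put $h=(\tan\alpha+\tan\beta)/\sin\beta$. Then $G_{\zeta h}(\tan\alpha)=-\tan\beta$ and $G_h(-\tan\beta)=\tan\alpha$. So $\tan\alpha$ is a fixed point of $F=G_h\circ G_{\zeta h}$, with multiplier

$$
\Lambda(\beta)=(1-\zeta h\cos^3\alpha)(1-h\cos^3\beta).
$$

If $\tan\beta=\zeta$, then $\tan\alpha=1/\zeta$, $S(\tan\alpha)=\zeta h$ and $S(-\tan\beta)=h$. Hence $y=\tan\alpha$ satisfies

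$$
S(y)>\tfrac12(\zeta+\zeta^{-1})h,\qquad S(G_{\zeta h}(y))<\tfrac12(\zeta+\zeta^{-1})\zeta h.\tag{10}
$$

By Lemma 1(c), these are the limiting conditions for a long step followed by a short one. At this $\beta$ we have $\Lambda=-(\zeta-\zeta^{-1})^2$, while $\Lambda\to1$ as $\beta\to0$. Thus $\Lambda$ is analytic and nonconstant. We fix a nearby $\beta$ for which (10) holds at $y=\tan\alpha$ and $|\Lambda|\ne1$.

Choose a small closed interval $I$ centered at $\tan\alpha$ on which $y$ and $G_{\zeta h}(y)$ are nonzero and (10) holds. If $I$ is small enough, $F$ either maps $I$ into its interior, or sends its endpoints outside $I$ and to opposite sides. There is $\delta\in(0,\frac12)$ such that, for large $\kappa$ and all $\xi\in[1-\delta,1]$, these properties persist for the exact pair of steps of lengths $\zeta h/\kappa$ and $h/\kappa$.

Start with $\xi=1$. During $J=\lfloor\delta\kappa/(2\zeta h)\rfloor$ such pairs, $\xi$ stays in $[1-\delta,1]$. In the first case, any initial $y\in I$ returns to $I$ after each pair. In the second case, the intermediate value theorem gives closed intervals $I=I_0\supset\dots\supset I_J$ such that $j$ pairs map $I_j$ onto $I$, and we start in $I_J$. In both cases the algorithm selects exactly these steps, so $|x_t|\ge1-\delta$ for $t\le2J$. Finally, $V_0\to1$ as $\kappa\to\infty$. □

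**Theorem 4** Let $f$ be $C^2$ near $0$ with $\nabla f(0)=0$. Let $\nabla^2f(0)$ be positive definite with condition number less than $\kappa$. For every $\zeta>1$ and all initial data with $V_0$ sufficiently small,

$$
V_t\le3V_0\exp\Big(-\frac{t-\tau_0-\log_\zeta2}{8C_\zeta\kappa}\Big)\qquad(t\ge0).
$$

**Proof.** Put $\theta=1/(C_\zeta\kappa)\le\frac12$. Choose $\varepsilon>0$ so small that

$$
\delta:=\varepsilon(\zeta^2+1)\le\theta/8,\qquad1+c^2/4\le(1-\varepsilon)^2(\zeta+\zeta^{-1})^2/4.
$$

Choose a ball about $0$ on which $\mu I\preceq\nabla^2f\preceq LI$ with $L/\mu=\kappa$, and on which $\nabla^2f(y)\succeq(1-\varepsilon)\nabla^2f(x)$ for all $x,y$. Define

$$
W_t=|x_t|^2+\frac{(1-\delta)\eta_t^2}{\zeta^2-1}\in[\tfrac12V_t,V_t].
$$

Consider steps whose starting and trial points lie in the ball. The proof of Lemma 1(a),(b) applies to them.

We have $g_t=Hx_t$ with $H=\int_0^1\nabla^2f(rx_t)\,dr$, so $p_t\ge|g_t|/\langle e_t,He_t\rangle$ as before. Since $\varphi_t''\ge(1-\varepsilon)\langle e_t,He_t\rangle$, a long step requires $|g_t|\ge(1-\varepsilon)\langle e_t,He_t\rangle u_t$. It therefore requires $p_t\ge(1-\varepsilon)u_t$, and

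$$
W_t-W_{t+1}=2\eta_{t+1}\big(p_t-(1-\varepsilon)u_t\big)\ge0.
$$

For a short step,

$$
W_{t+1}=W_t-2\eta_{t+1}p_t+\delta\eta_{t+1}^2\le(1+\theta/4)W_t-2\eta_{t+1}p_t.
$$

Define regular steps as in Theorem 2, with $c/2$ in place of $c$. For these $V_t\le4B|x_t|^2$, so Lemma 1(a) gives $W_{t+1}\le(1-3\theta/4)W_t$. By the second condition on $\varepsilon$, an irregular short step is again followed by a regular one. So if $D$ of the first $t$ steps are short, at least $(D-1)/2$ are regular, and

$$
V_t\le2W_t\le2V_0e^{-\theta(D-2)/4}\le3V_0e^{-\theta D/4}.
$$

In particular, $x_t$ and its trial points have norm at most $(1+\zeta^2)\sqrt{3V_0}$. For small $V_0$ they stay in the ball, by induction. Finally, $\eta_t^2\le3(\zeta^2-1)V_0$ gives $t-2D\le\tau_0+\log_\zeta2$. □

### Convergence for $\kappa<\zeta^2$

Let $\tau$ be the time of the first short step, and put $N=\frac12\kappa\zeta(\zeta^2+1)$. The next lemma holds for any $\kappa$.

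**Lemma 5** Let $f\in\mathcal F_{\mu,L}$.

(a) If step $t$ is long, then $f_{t+1}<f_t$ and $f_t\ge\frac12\mu u_t^2$.

(b) If $t\ge\tau$, then $|g_t|\le L\zeta u_t$, and hence $f_t\le\frac12\kappa^2\zeta^2\mu u_t^2$.

(c) If step $t\ge\tau$ is long, then $f_{t+1}\le e^{-1/N}f_t$.

**Proof.** (a) The function $\varphi_t$ is $\mu$-strongly convex, and its minimizer $r^*$ exceeds $\eta_t/\zeta$ because the step is long. Hence

$$
f_{t+1}\le\varphi_t(\eta_t/\zeta)\le\varphi_t(r)<f_t\qquad(0<r\le\eta_t/\zeta).\tag{11}
$$

Put $\chi=\sqrt{2(\varphi_t-\varphi_t(r^*))/\mu}$. Applied to $\varphi_t$, inequalities (5) and (6) give $\chi(r)\ge|r-r^*|$, and $\chi'(r)\le-1$ for $r<r^*$. Since $\chi(\eta_t/\zeta)\ge\chi(\zeta\eta_t)$, we obtain

$$
\chi(0)\ge\eta_t/\zeta+\max\{r^*-\eta_t/\zeta,\ \zeta\eta_t-r^*\}\ge u_t.
$$

As $\varphi_t(r^*)\ge0$, the claim follows.

(b) With $\ell=\eta_{t+1}$, inequality (7) reads $|g_{t+1}-g_t+\frac12L\ell e_t|\le\frac12L\ell$. Therefore $|g_{t+1}|\le\max\{|g_t|,L\eta_{t+1}\}$. The claim holds at $\tau$ by Lemma 1(a). For the induction step, note that $|g_t|\le L\zeta u_{t+1}$. This follows from Lemma 1(a) if step $t$ is short, and from the induction hypothesis if it is long. Also $\eta_{t+1}\le\zeta u_{t+1}$. The bound on $f_t$ follows from (6).

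(c) Let $r=2|g_t|/(L\zeta(\zeta^2+1))$. Then $r\le|g_t|/L$, and $r\le\eta_t/\zeta$ by (b). By (11), (5) and (6), $f_{t+1}\le f_t-\frac12r|g_t|\le(1-1/N)f_t$. □

The following lemma takes the place of monotonicity of the cost.

**Lemma 6** Let $f\in\mathcal F_{\mu,L}$ with $\kappa<\zeta^2$. Suppose that $s<t$, that $\eta_s=\eta_{t+1}=\zeta\eta$, and that $\eta_k\le\eta$ for $s<k\le t$. Then

$$
f_{s+1}\ge f_{s+2}\ge\dots\ge f_t\qquad\text{and}\qquad f_s\ge f_t.
$$

**Proof.** The hypotheses imply $\eta_{s+1}=\eta_t=\eta$ and that step $t$ is long. By Lemma 5(a),

$$
f_t\ge\tfrac12\mu u_t^2>\tfrac12\mu\eta^2\max\{1,\zeta^2/4\}.\tag{12}
$$

*Step 1: the chain of inequalities.* We use backward induction. Let $s<k<t$ and $f_{k+1}\ge f_t$, and suppose $f_{k+1}>f_k$. Then step $k$ is short, so its length $\ell$ is at most $\eta/\zeta$. By (5), $f_{k+1}\le f_k-\ell|g_k|+\frac12L\ell^2$, which forces $|g_k|<\frac12L\ell$. By (6),

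$$
f_{k+1}\le\frac{|g_k|^2}{2\mu}-\ell|g_k|+\frac{L\ell^2}2.
$$

The right side is convex in $|g_k|$, so it is bounded by the larger of its values at $0$ and $\frac12L\ell$. Thus $f_{k+1}\le\frac12\mu\ell^2\max\{\kappa,\kappa^2/4\}$. By (12) this is less than $f_t$, a contradiction.

Put $\gamma_k=\mu\eta_{k+1}/|g_k|$. For $s<k<t$ we now have $|g_k|^2\ge2\mu f_t>\mu^2\eta^2$, and so $\gamma_k<1$.

*Step 2: a distance inequality.* Let $s\le k<t$ and $z\in\mathbb R^n$. By (5),

$$
\langle g_k,x_k-z\rangle\ge f_k-f(z)+\tfrac\mu2|x_k-z|^2,\qquad
\eta_{k+1}|g_k|\le f_k-f_{k+1}+\tfrac L2\eta^2.
$$

We insert these into the expansion of $|x_{k+1}-z|^2$, using $\eta_{k+1}^2=(\gamma_k/\mu)\,\eta_{k+1}|g_k|$. The result is

$$
|x_{k+1}-z|^2\le(1-\gamma_k)|x_k-z|^2+\gamma_k\Big(\frac{\kappa\eta^2}2+\frac{2f(z)-f_k-f_{k+1}}\mu\Big).\tag{13}
$$

*Step 3: $\gamma_s<1$ as well.* Suppose $\gamma_s\ge1$. By (8) and (6), $|x_{s+1}|^2\le(1-2\gamma_s)|x_s|^2+\eta^2\le\eta^2$. Iterating (13) with $z=0$ over $s<k<t$ gives

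$$
|x_t|^2\le\max\{\eta^2,\ \tfrac12\kappa\eta^2-2f_t/\mu\}.
$$

On the other hand, $2f_t/\mu\ge2f_{t+1}/\mu\ge|x_{t+1}|^2$, and

$$
|x_t|^2+|x_{t+1}|^2\ge\tfrac12|x_t-x_{t+1}|^2=\tfrac12\zeta^2\eta^2>\tfrac12\kappa\eta^2.
$$

So $|x_t|^2$ exceeds the second entry of the maximum, and hence $|x_t|\le\eta$. For the rejected trial point $y=x_t-\eta e_t/\zeta$, expanding both squares gives

$$
|x_{t+1}|^2-\zeta^2|y|^2=(\zeta^2-1)(\eta^2-|x_t|^2)\ge0.
$$

Since step $t$ is long,

$$
\mu|x_{t+1}|^2\le2f_{t+1}\le2f(y)\le L|y|^2\le L\zeta^{-2}|x_{t+1}|^2.
$$

As $\kappa<\zeta^2$, this forces $x_{t+1}=y=0$. But the two trial points are distinct, a contradiction.

*Step 4: comparison with $x_s$.* Suppose $f_s<f_t$. By Step 1, $f_k+f_{k+1}\ge f_s+f_{t+1}$ for all $s\le k<t$. Put

$$
\Phi(x)=|x-x_s|^2+|x-x_{t+1}|^2.
$$

Adding (13) for $z=x_s$ and $z=x_{t+1}$ gives $\Phi(x_{k+1})\le(1-\gamma_k)\Phi(x_k)+\gamma_k\kappa\eta^2$. All these $\gamma_k$ lie in $(0,1)$, so $\Phi(x_t)\le\max\{\Phi(x_s),\kappa\eta^2\}$.

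Since $\Phi(x_t)\ge\zeta^2\eta^2>\kappa\eta^2$, we conclude that

$$
0\le\Phi(x_s)-\Phi(x_t)=2\langle x_s-x_t,\,x_t-x_{t+1}\rangle=2\zeta\eta\,\langle x_s-x_t,e_t\rangle.
$$

By convexity, $f_s\ge f_t+\langle g_t,x_s-x_t\rangle\ge f_t$, a contradiction. □

**Theorem 7** Let $f\in\mathcal F_{\mu,L}$ with $\kappa<\zeta^2$, and let $n$, $x_0$ and $\eta_0>0$ be arbitrary. Put

$$
\bar\eta=\max\{\eta_0,\sqrt{8f_0/\mu}\},\qquad K=\kappa\zeta(\zeta^2+1)\ln(\kappa\zeta^2),\qquad T=\lfloor2(K+1)^2\rfloor+1.
$$

Then $\tau\le\log_\zeta(\bar\eta/\eta_0)$, and for all $t\ge\tau$,

$$
\eta_t\le\bar\eta\,\zeta^{-\lfloor(t-\tau)/T\rfloor},\qquad|x_t|\le\tfrac12\kappa(\zeta^2+1)\eta_t.
$$

**Proof.** Consider times $a<b$ with $\eta_b=\max_{a\le k\le b}\eta_k$. We divide the steps $a,\dots,b-1$ into consecutive blocks. A block that begins with a long step consists of that step alone. A block that begins with a short step $s$ ends with the first step $t$ for which $\eta_{t+1}=\eta_s$. Such a $t<b$ exists because $\eta_b\ge\eta_s$.

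Each block $s,\dots,t$ ends with a long step and satisfies $f_{t+1}<f_t\le f_s$, by Lemmas 5(a) and 6. In particular,

$$
\tfrac12\mu u_{b-1}^2\le f_{b-1}\le f_a.
$$

For $a=0$ this gives $\eta_b<2u_{b-1}\le\sqrt{8f_0/\mu}$. Hence $\eta_t\le\bar\eta$ for all $t$, which also bounds $\tau$.

Now let $a\ge\tau$, and let there be $J$ blocks. By Lemma 5 and $u_a\le\zeta u_{b-1}$,

$$
e^{(J-1)/N}\le f_a/f_{b-1}\le\kappa^2\zeta^4,
$$

so $J\le K+1$. Consider a block with $s<t$, and let $j$ of the steps $s+1,\dots,t-1$ be long. Since $\eta_{s+1}=\eta_t$, the block has $2j+2$ steps. Lemma 5 and the chain of inequalities in Lemma 6 give $e^{j/N}\le f_{s+1}/f_t\le\kappa^2\zeta^2$, so $j\le K$. Altogether,

$$
b-a\le2(K+1)^2<T.
$$

For $a\ge\tau$ let $M_a=\max_{k\ge a}\eta_k$. The maximum exists because the $\eta_k$ are bounded and lie in $\eta_0\zeta^{\mathbb Z}$. We have shown that it is not attained at any $b\ge a+T$. Thus $M_{a+T}\le M_a/\zeta$, which gives the bound on $\eta_t$. Finally, $|x_t|\le|g_t|/\mu\le\kappa\zeta u_t$ by (6) and Lemma 5(b). □

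### Cycles beyond the threshold

In this part we do not place the minimum at the origin.

**Theorem 8** (a) For every $\zeta>1$ there is a $C^\infty$ function $f\in\mathcal F_{\mu,L}$ on $\mathbb R^2$, with $\kappa\le C'\zeta^4$, on which (1) has an orbit of period four. The algorithm fails to converge for an open set of initial data $(x_0,\eta_0)$.

(b) For every $\zeta>1$ there is $f\in\mathcal F_{\mu,L}$ on $\mathbb R^2$, with $\kappa\le\zeta^2+C\zeta$, on which (1) has a periodic orbit.

Here $C$ and $C'$ are absolute constants.

**Proof.** We use the standard smoothed maximum. Let $\rho_\varepsilon$ be even, convex and $C^\infty$, with $\rho_\varepsilon(r)=|r|$ for $|r|\ge\varepsilon$ and $\rho_\varepsilon''\le2/\varepsilon$. Put

$$
m_\varepsilon(\phi,\psi)=\tfrac12\big(\phi+\psi+\rho_\varepsilon(\phi-\psi)\big).
$$

This exceeds $\max\{\phi,\psi\}$ by at most $\varepsilon/2$, and equals it where $|\phi-\psi|\ge\varepsilon$. Its gradient is a convex combination of $\nabla\phi$ and $\nabla\psi$. Its Hessian is the same combination of the two Hessians, plus a positive semidefinite term of norm at most $|\nabla\phi-\nabla\psi|^2/\varepsilon$.

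(a) Choose vectors $v,w$ with $|v|=\zeta$, $|w|=1$ and $\langle v,w\rangle=\frac12$. The cycle will be the parallelogram

$$
z_0=\tfrac12(v+w),\qquad z_1=z_0-v,\qquad z_2=z_1-w=-z_0,\qquad z_3=-z_1.
$$

Define the affine functions

$$
P_0(x)=1+3\langle v,x-z_0\rangle,\qquad P_1(x)=\langle w,x-z_1\rangle,\qquad P_{j+2}(x)=P_j(-x).
$$

At $z_0,z_1,z_2,z_3$, the values of $P_0$ are $1,\ 1-3\zeta^2,\ -\frac12-3\zeta^2,\ -\frac12$, and those of $P_1$ are $\frac12,\ 0,\ -1,\ -\frac12$. Hence $P_j(z_j)\ge P_i(z_j)+\frac12$ for $i\ne j$.

Let $\delta=1/(8(\zeta+1)^2)$, $b_0=b_2=3$ and $b_1=b_3=1$. Put

$$
\phi_j(x)=P_j(x)+\tfrac\delta2|x-z_j|^2+(b_j-\delta)\,\delta\Big(\sqrt{\delta^2+|x-z_j|^2}-\delta\Big).
$$

Then $\delta I\preceq\nabla^2\phi_j\preceq3I$, $\nabla^2\phi_j(z_j)=b_jI$ and $|\nabla\phi_i-\nabla\phi_j|\le7\zeta$. Since $|z_i-z_j|\le\zeta+1$, the terms added to $P_j$ total at most $\frac14$ at each vertex. So $\phi_j(z_j)\ge\phi_i(z_j)+\frac14$ for $i\ne j$. The function

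$$
f=m_{1/8}\big(m_{1/8}(\phi_0,\phi_2),\,m_{1/8}(\phi_1,\phi_3)\big)
$$

therefore equals $\phi_j$ near $z_j$. It belongs to $\mathcal F_{\delta,L}$ with $L=3+784\zeta^2$.

Start at $z_0$ with $\eta_0=1$. The search direction is $-v$. Since $\langle\nabla f(z_1),-v\rangle=-\frac12<0$, the cost decreases strictly all the way to $z_1$, and the long step is selected. At $z_1$ the direction is $-w$, and the trial lengths are $1$ and $\zeta^2$. Since $\langle\nabla f(z_2),-w\rangle=\frac32>0$, the cost increases strictly beyond $z_2$, and the short step is selected. By symmetry the cycle closes.

All four comparisons are strict, so nearby initial data make the same choices. The step from $z_j$ has length $|\nabla f(z_j)|/b_j$. With $e$ the unit gradient at $z_j$, the derivative of the step map there is thus $I-(I-ee^T)=ee^T$. The product of the four derivatives has norm $(2\zeta)^{-3}<1$. For $\eta_0$ close to $1$, the four-step map therefore sends a small ball about $z_0$ into itself. Such orbits visit small neighborhoods of all four vertices forever.

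(b) Part (a) covers any bounded range of $\zeta$, so let $\zeta$ be large. The orbit will be thrown from near the minimum against a steep wall and return along a triangle.

Define $\vartheta\in(0,\pi/2)$ by $\cos\vartheta=(\zeta-1)/(2\zeta+2)=\frac12+O(1/\zeta)$. Put $a=(1,0)$, $v=(-\cos\vartheta,\sin\vartheta)$ and $w=(\cos\vartheta,\sin\vartheta)$. The points

$$
z_0=0,\quad z_1=a,\quad z_2=(1-\zeta)a,\quad z_3=z_2+w,\quad z_4=z_3+\zeta w=(\zeta+1)v,\quad z_5=\zeta v
$$

form a closed polygon with side lengths $1,\zeta,1,\zeta,1,\zeta$. Define

$$
Q_0(x)=-\langle a,x\rangle,\qquad Q_1(x)=8\zeta-\langle z_2+3\zeta w,\,x-z_2\rangle,\qquad Q_2(x)=2\langle v,x\rangle-1.
$$

Direct evaluation gives the following.

- At $z_0$ and $z_1$: $Q_0\ge-1$, $Q_0-Q_2\ge2\cos\vartheta$ and $Q_1=-\frac12\zeta^2+O(\zeta)$.
- At $z_2$ and $z_3$: $Q_1\ge5\zeta$, while $Q_0$ and $Q_2$ equal $\zeta+O(1)$.
- At $z_4$ and $z_5$: $Q_2=2\zeta+O(1)$, $Q_0=\frac12\zeta+O(1)$ and $Q_1=-\frac52\zeta^2+O(\zeta)$.

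For large $\zeta$, the convex function $q=m_\zeta\big(Q_1,m_{1/4}(Q_0,Q_2)\big)$ thus equals $Q_j$ near $z_{2j}$ and $z_{2j+1}$. Its Hessian has norm at most $36+(4\zeta+2)^2/\zeta=O(\zeta)$. Put

$$
f(x)=\tfrac12|x|^2+q(x)+\tfrac M2\max\{\langle a,x\rangle,0\}^2,\qquad M=\zeta^2+17\zeta.
$$

Then $f\in\mathcal F_{1,L}$ with $L=\zeta^2+O(\zeta)$. Table 2 lists its data on the polygon.

*Table 2. The orbit of period six.*

| $j$ | $f(z_j)$ | $\nabla f(z_j)$ |
|---|---|---|
| 0 | $0$ | $-a$ |
| 1 | $\frac12\zeta^2+\frac{17}2\zeta-\frac12$ | $Ma$ |
| 2 | $\frac12\zeta^2+7\zeta+\frac12$ | $-3\zeta w$ |
| 3 | $\frac12\zeta^2+4\zeta+1$ | $-(3\zeta-1)w$ |
| 4 | $\frac12\zeta^2+3\zeta+\frac32$ | $(\zeta+3)v$ |
| 5 | $\frac12\zeta^2+2\zeta-1$ | $(\zeta+2)v$ |

Each negative gradient points to the next vertex, with $z_6=z_0$. Start at $z_0$ with $\eta_0=\zeta$.

For even $j$, the trial point competing with $z_{j+1}$ lies at distance $\zeta^2$ from $z_j$. By (5) its cost is at least $\frac12\zeta^4-O(\zeta^3)$, which exceeds $f(z_{j+1})$ for large $\zeta$.

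For odd $j$, the competing point lies at distance $1/\zeta$ from $z_j$. By convexity its cost is at least $f(z_j)-|\nabla f(z_j)|/\zeta$. By Table 2 this exceeds $f(z_{j+1})$ by at least $\frac12\zeta-O(1)$.

Hence for large $\zeta$ the algorithm selects $z_{j+1}$ at every step, and the orbit is periodic. □
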